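\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\var}{\operatorname{var}}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{rem}[equation]{Remark}
\newtheorem{assumption}{Assumption}

\title{Context Tree Selection: The Proportion of False and Missed Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a source of infinite memory, an estimated context tree can have polynomially many nodes, whereas the usual notion of consistency concerns only its first levels. This paper studies the whole tree selected by penalized maximum likelihood among complete trees, with a penalty $f(n)\gg\log\log n$ per leaf. For every stationary process on an alphabet $A$, the false discovery rate among the selected nodes is at most $(1+o(1))\log|A|/((|A|-1)f(n))$. No mixing, non-nullness or depth condition is needed. For two letters and $\limsup f(n)/\log n<1$, which includes BIC, this is asymptotically the exact worst case over processes and depth bounds. In the same range the false discovery rate of algorithm Context can tend to one. For strongly non-null processes with summable continuity rate, we show that the selected tree lies between two deterministic oracle trees, up to a vanishing fraction of its nodes. For minimal hidden Markov sources with positive matrices, we deduce the growth exponent of the tree selected without depth bound.
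\end{abstract}

\noindent\textit{Keywords:} context tree, penalized maximum likelihood, algorithm Context, false discovery rate, oracle tree, deviation inequalities

\section{Introduction}

A context tree records how much of the past is needed to predict the next symbol of a sequence. These models go back to Rissanen \cite{rissanen}. They are used for coding \cite{willems} and also for description: an internal node of a fitted tree is read as the discovery that older symbols matter there. Two estimators are standard. Algorithm Context \cite{rissanen,buhlmann} keeps each node that passes a local test, along with its ancestors. Penalized maximum likelihood (PML) charges a price $f(n)$ per leaf, and the Bayesian Information Criterion (BIC) is the case $f(n)=\frac{|A|-1}{2}\log n$.

Csisz\'ar and Talata \cite{csiszar} proved that BIC eventually recovers any fixed number of levels of the true tree $T_0$. Their restriction on the depth was removed in \cite{garivier} for finite trees and in \cite{talataduncan} in general. The latter paper also recovers a growing number of levels, under conditions on the process.

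Garivier and Leonardi \cite{gl} gave a non-asymptotic treatment of both estimators. They showed that the PML tree is contained in the Context tree, and they bounded the probability of over-estimation without mixing conditions. They argued that, for infinite memory, the proper goal is to find as much dependence as possible while limiting false discoveries. Gallo and Leonardi \cite{gallo} pursued this with lower confidence bounds for $T_0$.

These guarantees concern the event that no selected node is false, and this has two drawbacks. It calls for large penalties: at unrestricted depth, the bound of \cite{gl} is informative only when $f(n)>2|A|^2\log n$, which excludes BIC. It also says nothing when $T_0$ is the full infinite tree, since no node is then false.

In this article we control the \emph{proportion} of wrong nodes. We prove that PML bounds its own false discovery proportion, for every process and simultaneously for all sample sizes, penalties and depth bounds. For binary BIC, the worst false discovery rate over processes and depth bounds is $(2+o(1))/\log_2 n$. Penalties of order $\log\log n$ already make this rate tend to zero, and we show on two letters that this order cannot be reduced. Algorithm Context has no such property for thresholds below $(1-\varepsilon)\log n$.

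We then address the second drawback by comparing the PML tree with the tree that would be selected in the absence of noise. If the transition probabilities are bounded below, one inequality controls both the superfluous and the missed nodes, still without mixing. If the continuity rate is also summable, the noiseless tree can be replaced by a deterministic one. In that case the unrestricted BIC tree and the oracle tree differ by a vanishing fraction of their nodes, almost surely, along sample sizes of logarithmic density one. For minimal hidden Markov sources with positive matrices, this yields the growth exponent of the selected tree.

To our knowledge, these are the first results on the proportion of wrong nodes in an estimated context tree. Oracle inequalities \cite{belloni,lerasle} compare the risks of two trees rather than their sets of nodes. The growth of estimated Markov orders is studied in \cite{talata}, and penalties of order $\log\log n$ for that problem in \cite{vanhandel}. The false discovery rate comes from \cite{bh}. Its connection with penalization was developed for Gaussian sequences in \cite{abdj}. Hierarchical and simultaneous versions appear in \cite{yekutieli,katsevich}, under independence assumptions that are not available here.

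Several of our tools are borrowed. We use nested prunings \cite{cart}, a branching prior on trees in the manner of \cite{willems}, and products of mixture martingales \cite{robbins,kaufmann}. Centering the counts at averaged conditional probabilities follows \cite{belloni}.

Section~\ref{sec:results} gives the definitions and statements, Section~\ref{sec:proofs} the proofs, and Section~\ref{sec:disc} a short discussion. Appendix~A establishes a deviation inequality that is uniform over trees. Appendix~B contains exponential inequalities for rare words.

\section{Notations and results}\label{sec:results}

Let $A$ be a finite alphabet with $|A|\ge2$. Write $A^*$ for the set of finite words and $A^\infty$ for the set of left-infinite sequences, called \emph{pasts}. A word is identified with the set of pasts that end with it. The \emph{children} of $w$ are the words $bw$, $b\in A$. Logarithms are natural, and $D(\cdot\,;\cdot)$ is the Kullback--Leibler divergence.

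A set $I\subset A^*$ is \emph{closed} if it contains all suffixes of its elements. A finite closed set $I$ is the set of internal nodes of a unique complete tree $T$, which has $|T|=1+(|A|-1)|I|$ leaves. We describe trees through their internal nodes.

Let $(X_t)_{t\in\Z}$ be a process on $A$, not assumed stationary unless stated. Put $Y_t=(\dots,X_{t-2},X_{t-1})$ and $p_t(a)=\P(X_t=a\mid Y_t)$. For a measurable set $u$ of pasts, define
\[
N_n(u,a)=\sum_{t=1}^n\1\{Y_t\in u,\ X_t=a\},\qquad
M_n(u,a)=\sum_{t=1}^n\1\{Y_t\in u\}\,p_t(a).
\]
Both have the same sum $N_n(u)$ over $a$. When this sum is positive, dividing by it gives probability vectors $\hat p_n(\cdot|u)$ and $\bar p_n(\cdot|u)$ respectively.

For a stationary process, $p(w)$ is the probability of the word $w$ and $p(a|w)=p(wa)/p(w)$. The set $I_0$ of internal nodes of $T_0$ consists of the words $w$ such that $p(\cdot|vw)\ne p(\cdot|w)$ for some $v$ with $p(vw)>0$.

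\subsection{The estimators}

For a nonnegative table $m=(m_{ua})$ with row sums $m_{u\cdot}$, column sums $m_{\cdot a}$ and total $m_{\cdot\cdot}$, let
\begin{equation}\label{eq:J}
J(m)=\sum_{u,a}m_{ua}\log\frac{m_{ua}\,m_{\cdot\cdot}}{m_{u\cdot}\,m_{\cdot a}}
=\min_q\sum_u m_{u\cdot}\,D\bigl((m_{ua}/m_{u\cdot})_a\,;q\bigr).
\end{equation}
The minimum is over probability vectors, and terms of zero weight are omitted. The \emph{gain} of a word $w$ is
\[
\hat\Delta_n(w)=J\bigl((N_n(bw,a))_{b,a}\bigr).
\]
Fix a depth bound $d\le\infty$. The internal nodes selected by algorithm Context with threshold $\delta_n$ are the suffixes of the words $w$ with $|w|<d$ and $\hat\Delta_n(w)\ge\delta_n$.

For a summable function $\Delta\ge0$ on $A^*$ and $\lambda>0$, let $\I(\Delta,\lambda)$ be the smallest maximizer of
\[
\sum_{w\in I}(\Delta(w)-\lambda)
\]
among finite closed sets of words of length less than $d$. It exists because only the finitely many sets with $|I|\le\sum_w\Delta(w)/\lambda$ compete, and because maximizers are stable under intersection.

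Splitting the leaf $w$ raises the maximal log-likelihood by $\hat\Delta_n(w)$. In particular $\sum_w\hat\Delta_n(w)\le n\log|A|$. The PML tree $\hat T_n$ with penalty $f(n)$ per leaf therefore has internal nodes $\hat I_n=\hat I_n(\lambda_n)$, where
\[
\hat I_n(\lambda)=\I(\hat\Delta_n,\lambda),\qquad \lambda_n=(|A|-1)f(n).
\]
As in \cite{gl}, the $d$ symbols preceding $X_1$ are observed. When $\lambda_n\ge\log|A|$ we have $|\hat I_n|\le n$, so $d=n$ gives the same tree as $d=\infty$. All leaves of the complete tree are charged here. The variant of \cite{gl}, which charges only the observed leaves, is treated in Proposition~\ref{prop:observed}.

\subsection{The oracle trees}

Replacing the counts by their compensators, or for a stationary process by probabilities, gives
\begin{align*}
\bar\Delta_n(w)&=J\bigl((M_n(bw,a))_{b,a}\bigr), & \bar I_n(\lambda)&=\I(\bar\Delta_n,\lambda),\\
\Delta^*(w)&=J\bigl((p(bwa))_{b,a}\bigr), & I^*(t)&=\I(\Delta^*,t).
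\end{align*}
The \emph{noiseless tree} $\bar I_n(\lambda)$ is what PML would select if it were shown the law $p_t$ in place of the outcome $X_t$. The \emph{oracle tree} $I^*(t)$ is deterministic. It minimizes the conditional entropy of $X_1$ given the leaf containing $Y_1$, plus $t|I|$. This is the trade-off behind the index of resolvability of \cite{barron}. Note that $|I^*(t)|\le t^{-1}\log|A|$.

\subsection{Results}

For a stationary process, the \emph{false discovery proportion} is
\[
\FDP_n=\frac{|\hat I_n\setminus I_0|}{\max(|\hat I_n|,1)},
\]
and its expectation is the false discovery rate.

We bound a larger count, which makes sense for any process. Call $w$ \emph{spurious} at time $n$ if the vectors $p_t$ with $1\le t\le n$ and $Y_t\in w$ are all equal. Let $V_n(\lambda)$ be the number of spurious words in $\hat I_n(\lambda)$. For a stationary process, every word outside $I_0$ is almost surely spurious, by martingale convergence. For $g\ge2$ and $n\ge3$, set
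\[
G_n(g)=g-C_0\log(g\log n),
\]
where $C_0$ is a sufficiently large constant depending only on $|A|$.

\begin{theorem}\label{th:fdp}
For every process and every $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:fdp}
G_n(\lambda)\,V_n(\lambda)\le|\hat I_n(\lambda)|\log|A|+x
\qquad\text{for all }n\ge3,\ \lambda\ge2,\ d\le\infty.
\end{equation}
If $f(n)/\log\log n\to\infty$, then, uniformly over stationary processes and depth bounds,
\[
\E[\FDP_n]\le(1+o(1))\frac{\log|A|}{(|A|-1)f(n)},
\]
and for each stationary process $\limsup_n\lambda_n\FDP_n\le\log|A|$ almost surely. If only $f(n)\ge4C_0\log\log n$, then $\E[\FDP_n]=O(1/f(n))$, with the same uniformity.
\end{theorem}

Since \eqref{eq:fdp} is simultaneous, the penalty, the depth bound and the sample size may all be chosen from the data. The next result shows that the leading constant and the order $\log\log n$ are optimal, and that algorithm Context behaves differently.

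\begin{theorem}\label{th:sharp}
Let $A=\{0,1\}$. The suprema below are over stationary ergodic laws $\P$.
\begin{enumerate}
\item[(i)] If $f(n)/\log\log n\to\infty$ and $\limsup f(n)/\log n<1$, then
\[
\sup_d\ \sup_\P\ \E[\FDP_n]=(1+o(1))\frac{\log2}{f(n)}.
\]
\item[(ii)] If $\limsup f(n)/\log\log n<1/2$ and $d=2$, then $\liminf_n\sup_\P\E[\FDP_n]\ge1/3$.
\item[(iii)] Let the $X_t$ be independent fair bits. If $\limsup\delta_n/\log n<1$ and $d\ge\log_2n$, then the false discovery proportion of algorithm Context equals $1$ with probability tending to one.
\end{enumerate}
\end{theorem}

Let $\hat T'_n$ be the PML estimator of \cite{gl}, whose candidate trees consist of observed words only. Let $V'_n$ be the decrease in its number of leaves when all its spurious internal nodes are pruned.

\begin{prop}\label{prop:observed}
Fix $d<\infty$ and $x>0$. For every process, with probability at least $1-e^{-x}$, for all $n\ge3$ and all penalties $f\ge2$,
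\[
G_n(f)\,V'_n\le(|\hat T'_n|-1)\log\bigl(2^{2|A|+1}d\bigr)+x.
\]
\end{prop}

For BIC and $d=n^{o(1)}$, the ratio $V'_n/|\hat T'_n|$ thus tends to zero in probability.

We return to complete trees and consider both kinds of error. Let $\rho\ge0$ be a constant such that $p_t(a)\ge\rho$ almost surely for all $t$ and $a$. The value $\rho=0$ is allowed. Put
\[
\Lambda_n=4+\log\min(n,1/\rho).
\]

\begin{theorem}\label{th:two}
For every process and every $x>0$, the following holds with probability at least $1-e^{-x}$. For all $n\ge3$, $d\le\infty$ and $\lambda,\mu>0$ such that $g=(\sqrt\lambda-\sqrt\mu)^2/\Lambda_n\ge2$,
\begin{align*}
G_n(g)\,|\hat I_n(\lambda)\setminus\bar I_n(\mu)|&\le|\hat I_n(\lambda)|\log|A|+x &&\text{if }\mu<\lambda,\\
G_n(g)\,|\bar I_n(\mu)\setminus\hat I_n(\lambda)|&\le|\bar I_n(\mu)|\log|A|+x &&\text{if }\mu>\lambda.
\end{align*}
\end{theorem}

\begin{rem}
Take $\mu=(1\pm\varepsilon)\lambda_n$ with $\varepsilon$ fixed. Both error proportions tend to zero if $\rho>0$ and $f(n)\gg\log\log n$. They do so for an arbitrary process if $f(n)\gg\log n\log\log n$.
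\end{rem}

To pass to the deterministic oracle, we need a hypothesis on the memory.

\begin{assumption}\label{ass}
The process is stationary and $p_t(a)=p(a|Y_t)$ for a kernel on $A^\infty$ such that
\begin{enumerate}
\item $\rho=\inf_{a,y}p(a|y)>0$ (strong non-nullness);
\item $\sum_{k\ge0}\beta_k<\infty$, where $\beta_k$ is the supremum of the total variation distance between $p(\cdot|y)$ and $p(\cdot|y')$ over pasts with the same last $k$ symbols.
\end{enumerate}
\end{assumption}

This is the continuity condition of \cite{gl}, with strong instead of weak non-nullness. No separation between transition probabilities is required.

\begin{theorem}\label{th:oracle}
Suppose that Assumption~\ref{ass} holds and $f(n)/\log\log n\to\infty$. Put $t_n=\lambda_n/n$.
\begin{enumerate}
\item[(i)] Let $\varepsilon_n\in(0,1/2]$ satisfy $\varepsilon_n^2f(n)/\log\log n\to\infty$. For any depth bounds, eventually almost surely,
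\[
\bigl|\hat I_n\setminus I^*((1-\varepsilon_n)t_n)\bigr|+\bigl|I^*((1+\varepsilon_n)t_n)\setminus\hat I_n\bigr|
\le\frac{C}{\varepsilon_n^2f(n)}\,|\hat I_n|,
\]
where $C$ depends only on $|A|$ and $\rho$.
\item[(ii)] Suppose also that $d=\infty$ and that $f(n)/\sqrt n$ is eventually nonincreasing, as it is for BIC. There is a deterministic set of integers of logarithmic density one along which, almost surely,
\[
\frac{|\hat I_n\,\triangle\,I^*(t_n)|}{1+|I^*(t_n)|}\longrightarrow0.
\]
\end{enumerate}
\end{theorem}

Finally, consider a hidden Markov source with $r\ge2$ states, given by
\[
p(w)=\pi B_w\1,\qquad B_w=B_{w_1}\cdots B_{w_{|w|}}.
\]
Here the $B_a$ are nonnegative $r\times r$ matrices whose sum is stochastic, and $\pi$ is an invariant law for this sum. The source is \emph{minimal} if the vectors $\pi B_w$ span $\mathbb R^r$ and so do the vectors $B_w\1$. Write $\sigma_1\ge\sigma_2$ for the two largest singular values of a matrix.

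\begin{theorem}\label{th:hmm}
Consider a minimal hidden Markov source whose matrices $B_a$ have positive entries. If $d=\infty$ and $\log\log n\ll f(n)\ll n$, then almost surely
\[
\frac{\log|\hat T_n|}{\log(n/f(n))}\longrightarrow
\gamma:=\inf\Bigl\{s>0:\ \sum_{w\in A^*}\Bigl(\frac{\sigma_2(B_w)^2}{\sigma_1(B_w)}\Bigr)^s<\infty\Bigr\}.
\]
\end{theorem}

If the $B_a$ are invertible, the ratio in the sum is at least $c^{|w|}$ for some $c>0$. Then $\gamma>0$, and the trees in Theorem~\ref{th:oracle} have polynomial size for BIC. The loss of memory of such sources along typical pasts was related to Lyapunov exponents in \cite{collet}; the exponent $\gamma$ involves all words.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Three lemmas}

\begin{lemma}\label{lem:exchange}
Let $I=\I(\Delta,\lambda)$ and let $I'$ be closed. Then
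\[
\sum_{w\in I\setminus I'}\Delta(w)\ge\lambda|I\setminus I'|.
\]
If $I'$ is finite and its words have length less than $d$, then also
\[
\sum_{w\in I'\setminus I}\Delta(w)\le\lambda|I'\setminus I|.
\]
Consequently:
\begin{enumerate}
\item[(a)] a word $w$ with $|w|<d$ belongs to $I$ if $\Delta(w)>(|w|+1)\lambda$, or if $\Delta(w)>\lambda$ and its parent belongs to $I$;
\item[(b)] if $\sup_w|\sqrt{\Delta(w)}-\sqrt{\Delta'(w)}|<\sqrt\lambda-\sqrt\mu$, then $\I(\Delta,\lambda)\subset\I(\Delta',\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the two inequalities, compare $I$ with $I\cap I'$ and with $I\cup I'$. For (a), let $I'$ be the set of suffixes of $w$. For (b), let $S=\I(\Delta,\lambda)\setminus\I(\Delta',\mu)$. Then $\sum_S\Delta\ge\lambda|S|$ and $\sum_S\Delta'\le\mu|S|$. Unless $S$ is empty, this contradicts the triangle inequality in $\ell^2(S)$.
\end{proof}

By (b), $\I(\Delta,\lambda)$ decreases as $\lambda$ increases. The next lemma says that $\sqrt J$ is Lipschitz for the Hellinger distance, with a constant that does not depend on the number of rows.

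\begin{lemma}\label{lem:lip}
Let $m$ and $m'$ be nonnegative tables with the same row sums, which are integers of total at most $n$. If $m'_{ua}\ge\rho\,m'_{u\cdot}$ for all $u,a$, then
\[
\bigl(\sqrt{J(m)}-\sqrt{J(m')}\bigr)^2\le\Lambda_n\sum_{u,a}\bigl(\sqrt{m_{ua}}-\sqrt{m'_{ua}}\bigr)^2.
\]
\end{lemma}

\begin{proof}
For $0<s<1$ put $z(s)=s\sqrt m+(1-s)\sqrt{m'}$ and $\nu(s)=z(s)^2$, entrywise. Discard the entries at which both tables vanish, and let
\[
y_{ua}=\log\frac{\nu_{ua}\,\nu_{\cdot\cdot}}{\nu_{u\cdot}\,\nu_{\cdot a}}=\frac{\partial J}{\partial\nu_{ua}}(\nu),
\qquad y^*=\max_{u,a}y_{ua}^+.
\]
For every real $y$ we have $y^2\le(2+y^+)(y-1+e^{-y})$. For $y\le0$ this follows from the exponential series. For $y\ge0$ it reduces to $y-2+(2+y)e^{-y}\ge0$, whose left side is nondecreasing and vanishes at $0$.

Since $\sum\nu_{ua}e^{-y_{ua}}\le\nu_{\cdot\cdot}$, it follows that $\sum\nu_{ua}y_{ua}^2\le(2+y^*)J(\nu)$. By the Cauchy--Schwarz inequality,
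\[
\Bigl|\frac{d}{ds}J(\nu(s))\Bigr|\le2\,\|\sqrt m-\sqrt{m'}\|_2\sqrt{(2+y^*)J(\nu(s))}.
\]
Integrate the resulting bound on the derivative of $\sqrt{J+\varepsilon}$, let $\varepsilon\to0$, and apply Jensen's inequality. This gives the claim with the constant $\int_0^1(2+y^*)\,ds$.

It remains to bound $y^*$. We have $\nu_{\cdot\cdot}\le m_{\cdot\cdot}\le n$. Every nonzero row has $\nu_{u\cdot}\ge s^2+(1-s)^2\ge1/2$, so $y^*\le\log(2n)$. Also $\nu_{\cdot a}\ge(1-s)^2\rho\,m_{\cdot\cdot}$, so $y^*\le\log(1/\rho)-2\log(1-s)$. The integral is therefore at most $\Lambda_n$.
\end{proof}

For a finite collection $U$ of disjoint sets of pasts, put
\[
K_n(U)=\sum_{u\in U}N_n(u)\,D\bigl(\hat p_n(\cdot|u)\,;\bar p_n(\cdot|u)\bigr).
\]
If $U$ consists of words, let $R(U)$ be the number of words that are proper suffixes of some element of $U$. Theorem~\ref{th:dev} provides events $E_x$, increasing in $x$, with $\P(E_x)\ge1-e^{-x}$. Almost surely, $E_x$ occurs for some finite $x$. We use these events as follows.

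\begin{lemma}\label{lem:count}
Suppose that $E_x$ occurs, and let $n\ge3$, $g\ge2$, $s\ge1$. If some set $U$ of disjoint words satisfies $|U|\le|A|s$, $R(U)\le R$ and $K_n(U)\ge gs$, then
\[
G_n(g)\,s\le R\log|A|+x.
\]
\end{lemma}

\begin{proof}
We may assume $gs>R\log|A|$. Apply Theorem~\ref{th:dev} with the dyadic $\eta\in(1/(2g),1/g]$. Then $(1-\eta)gs\ge gs-s$ and $2\eta R\le3s$, so
\[
gs\le R\log|A|+4s+C|A|s\log(2g\log n)+x.\qedhere
\]
\end{proof}

All our applications have the same form. Let $I$ be finite and closed, let $I'$ be closed, and suppose that $S=I\setminus I'$ is nonempty. Let $U$ be the set of children of elements of $S$ that do not belong to $S$. A child of an element of $S$ is never in $I'$, so $U$ consists of leaves of the tree of $I$. Hence its words are disjoint, $|U|\le|A||S|$ and $R(U)\le|I|$.

Call $v\in S$ a \emph{root} if none of its proper suffixes is in $S$, and let $U_v$ be the set of words of $U$ that end with $v$. The sets $U_v$ partition $U$, and the gains telescope:
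\begin{equation}\label{eq:tele}
\sum_{w\in S}\hat\Delta_n(w)=\sum_{v\text{ root}}J\bigl((N_n(u,a))_{u\in U_v,\,a\in A}\bigr).
\end{equation}
The same identity holds for $\bar\Delta_n$ and $M_n$.

\subsection{Proof of Theorem~\ref{th:fdp}}

The words that are not spurious form a closed set $I'$. Take $I=\hat I_n(\lambda)$, so that $|S|=V_n(\lambda)$. We may assume that $S$ is nonempty.

For a root $v$, all the vectors $\bar p_n(\cdot|u)$ with $u\in U_v$ and $N_n(u)>0$ are equal. Use their common value as $q$ in \eqref{eq:J}. With Lemma~\ref{lem:exchange} and \eqref{eq:tele}, this gives
\[
\lambda|S|\le\sum_{w\in S}\hat\Delta_n(w)\le K_n(U).
\]
Lemma~\ref{lem:count} now proves \eqref{eq:fdp} on $E_x$.

If $V_n(\lambda)\ge1$, then \eqref{eq:fdp} implies $(G_n(\lambda)-x)V_n(\lambda)\le|\hat I_n(\lambda)|\log|A|$. So, whenever $G_n(\lambda_n)>x$,
\[
\FDP_n\le\frac{\log|A|}{G_n(\lambda_n)-x}\quad\text{on }E_x,
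\qquad
\E[\FDP_n]\le\frac{\log|A|}{G_n(\lambda_n)-x}+e^{-x}.
\]
We have $G_n(\lambda_n)\sim\lambda_n$ if $f(n)/\log\log n\to\infty$. If $f(n)\ge4C_0\log\log n$, then $G_n(\lambda_n)\ge\lambda_n/2$ for large $n$. The first bound gives the almost sure statement. The second, with $x=2\log\lambda_n$, gives the statements in expectation. \qed

\subsection{Proof of Theorem~\ref{th:sharp}}

Give the symbols $0$ and $1$ the signs $-1$ and $+1$. If $N_b=N_n(bw)$ and $e_b$ is the average sign following $bw$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\hat\Delta_n(w)\ge\frac{N_0N_1}{2(N_0+N_1)}\,(e_1-e_0)^2.
\end{equation}

The processes for (i) and (ii) run in cycles of length $n$. The law of the next symbol depends on the position in the cycle and on the last $n+d$ symbols. These data form a finite Markov chain, and we take any of its ergodic stationary laws. Then $(X_t)$ is stationary ergodic, and the position of time $1$ in its cycle is uniform. All estimates for a cycle will be uniform in the past preceding that cycle.

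Within a cycle, let $S_j(u)$ be the sum of the signs following the first $j$ occurrences of $u$. Consider distinct words of equal length that are always followed by a conditionally fair bit. The corresponding sequences $(S_j(u))_j$, continued by independent signs after the last occurrence, are independent simple random walks.

\medskip\noindent\emph{Proof of (i).} The upper bound is Theorem~\ref{th:fdp}. For the lower bound, the process finds false nodes that have a large gain by chance, and then creates a true signal next to each of them.

Fix $\varepsilon>0$ so small that $(1+3\varepsilon)f\le(1-\varepsilon)\log n$ for large $n$, where $f=f(n)$. Put
\[
d=\lceil(1+3\varepsilon)f/\log2\rceil,\quad N=d^{20},\quad n_1=2^d(N+d^{12}),\quad n_2=2^dd^{17}.
\]
Then $n_1+n_2=o(n)$. Each cycle has three stages.
\begin{enumerate}
\item The first $n_1$ bits are fair. A word $v\in A^{d-2}\setminus\{0^{d-2}\}$ is then called \emph{lucky} if $01v$ and $11v$ have each occurred at least $N$ times and
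\begin{equation}\label{eq:lucky}
S_N(11v)-S_N(01v)\ge2\sqrt{(1+\varepsilon)fN}.
\end{equation}
\item During the next $n_2$ steps, a $1$ has probability $1/2+1/d$ if the past ends with $0v$ for a lucky $v$. Otherwise the bit is fair.
\item During the rest of the cycle, the bit is $0$ if the past ends with $0^{d-1}$. Otherwise it is fair.
\end{enumerate}
Every word $1v$ of length $d-1$ is always followed by a fair bit, so it is not in $I_0$.

With probability $1-o(1)$, a cycle has the following four properties.
\begin{enumerate}
\item[(a)] Each $u\in A^d$ occurs between $N$ and $N+2d^{12}$ times in stage 1, and between $cd^{17}$ and $Cd^{17}$ times in stage 2.
\item[(b)] Stage 3 is absorbed at $0$ within $n_2$ steps, and each $u\in A^d\setminus\{0^d\}$ occurs at most $Cd^{17}$ times in it.
\item[(c)] For $u\in A^d$ and $j\le2N$, the sum $S_j(u)$ is within $d^{11}$ of its compensator. For $u=b1v$ and $N\le j\le N+Cd^{17}$, we have $|S_j(u)-S_N(u)|\le d^{19/2}$.
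\item[(d)] The number $L$ of lucky words is at least $e^{\varepsilon f}$.
\end{enumerate}

To see (a), split the times into residue classes modulo $d$, ignoring the first $d$ times of each stage. In stage 1 the count in each class is binomial. In stage 2, any given word fills the next $d$ places with conditional probability between $(1-2/d)^d2^{-d}$ and $(1+2/d)^d2^{-d}$, so the count is stochastically bounded on both sides by binomials. Bernstein's inequality gives a failure probability of at most $Ce^{-cd^2}$ per word and class.

Stage 3 agrees with fair bits until absorption, so the same argument gives (b). The maximal Azuma--Hoeffding inequality gives (c), again with failure probability $Ce^{-cd^2}$ per word. These bounds survive the union over the $2^d$ words.

The events \eqref{eq:lucky} are independent. Since $f=o(N^{1/3})$, each has probability $e^{-(1+\varepsilon+o(1))f}$, by the normal approximation for moderate deviations \cite[Section VII.6]{feller}. As $2^d\ge e^{(1+3\varepsilon)f}$, property (d) follows.

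With probability $1-o(1)$, time $1$ falls more than $d$ steps after the absorption of its cycle, and at a position beyond $n_1+2n_2+d$. The sample then contains the whole active part of the next cycle. Its other transitions all go from $0^d$ to $0$.

Let $v$ be lucky in that next cycle. The four words $bb'v$ each occur $N(1+O(d^{-3}))$ times. By (c), the average sign after $b1v$ is $S_N(b1v)/N+o(N^{-1/2})$. Hence \eqref{eq:pinsker} and \eqref{eq:lucky} give
\[
\hat\Delta_n(1v)\ge(1+\varepsilon-o(1))f>f.
\]
The average sign after $0v$ is at least $cd^{-4}$, whereas after $1v$ it is $O(d^{-9})$. So $\hat\Delta_n(v)\ge cd^{12}>df$. By Lemma~\ref{lem:exchange}(a), both $v$ and $1v$ are selected. Therefore $|\hat I_n\setminus I_0|\ge L$.

A word of length less than $d$ that is not spurious must be a suffix of $0^{d-1}$ or of some $0v$ with $v$ lucky. There are at most $d(L+1)$ such words. Inequality \eqref{eq:fdp} with $x=\sqrt f$ shows that the spurious words form a fraction $o(1)$ of $\hat I_n$. Thus $|\hat I_n|\le(1+o(1))dL$, and $\FDP_n\ge(1-o(1))/d$ with probability $1-o(1)$. Letting $\varepsilon\to0$ proves (i).

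\medskip\noindent\emph{Proof of (ii).} In each cycle, emit fair bits until the first time $\tau$ at which the last bit is $0$ and the gain of the word $1$, computed on this cycle, exceeds $2f$. Then emit zeros until the cycle ends. The word $1$ is always followed by a fair bit, so it is not in $I_0$.

We claim that $\P(\tau\le\sqrt n)\to1$. Consider unstopped fair bits, and put $W_j=S_j(11)-S_j(01)$. The Darling--Erd\H{o}s theorem \cite{darling} implies
\[
\frac1{\log\log n}\max_{j\le\sqrt n/8}\frac{W_j^2}{4j}\longrightarrow1\quad\text{in probability}.
\]
In particular, the maximizing index tends to infinity in probability. Almost surely, for large $j$, a zero occurs at some time $m=4j+O(\log j)$. At that time, both $01$ and $11$ have occurred $j+O(j^{0.6})$ times, and their sums of signs are $S_j(\cdot)+O(j^{0.4})$. By \eqref{eq:pinsker}, the square root of the gain of $1$ at time $m$ is at least $(1-o(1))|W_j|/(2\sqrt j)-o(1)$. This proves the claim.

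As in (i), with probability $1-o(1)$ the sample consists of one active part surrounded by zeros. Then $\hat\Delta_n(1)>2f$, so the word $1$ is selected by Lemma~\ref{lem:exchange}(a). Since $|\hat I_n|\le3$ when $d=2$, we get $\FDP_n\ge1/3$.

\medskip\noindent\emph{Proof of (iii).} Choose $\varepsilon>0$ with $\delta_n\le f:=(1-\varepsilon)\log n$ for large $n$. Let $k$ be the largest integer with $2^{k+1}k^{20}\le n$, and put $N=\lfloor n2^{-k}\rfloor-k^{12}$, which is of order $k^{20}$.

Treat the whole sample as stage 1 of (i), with $k$ in place of $d$. The estimates for that stage are unchanged. The expected number of words satisfying \eqref{eq:lucky} is $n^{\varepsilon^2+o(1)}$. So, with probability tending to one, some word $1v$ of length $k-1<d$ has gain larger than $\delta_n$. Algorithm Context selects it, while $I_0$ is empty. \qed

\subsection{Proof of Proposition~\ref{prop:observed}}

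Consider decision trees in which each query reads one of the last $d$ symbols of the past and has $|A|$ outcomes. The cells of such a tree partition $A^\infty$. There are at most $(4^{|A|}d)^b$ ways to choose a decision tree with $b$ queries together with a set of its cells. We may therefore apply Proposition~\ref{prop:mix} with the weights $(2^{2|A|+1}d)^{-b}$.

Assume $V'_n\ge1$. Contracting the nodes of $\hat T'_n$ that have a single child gives a decision tree with $b\le|\hat T'_n|-1$ queries. Each leaf of $\hat T'_n$ is visited at the same times $1\le t\le n$ as the corresponding cell.

Group the leaves that descend from spurious internal nodes according to their shortest spurious suffix. Discard the groups with one leaf, which contribute neither to $V'_n$ nor to the gain in likelihood. The cells of the remaining leaves form a collection $U$ with $|U|\le2V'_n$.

Comparing $\hat T'_n$ with its pruning gives $fV'_n\le K_n(U)$, as in the proof of Theorem~\ref{th:fdp}. Proposition~\ref{prop:mix} with the dyadic $\eta\in(1/(2f),1/f]$ gives the result. \qed

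\subsection{Proof of Theorem~\ref{th:two}}

Let $\mu<\lambda$, and take $I=\hat I_n(\lambda)$ and $I'=\bar I_n(\mu)$. Lemma~\ref{lem:exchange} gives $\sum_S\hat\Delta_n\ge\lambda|S|$ and $\sum_S\bar\Delta_n\le\mu|S|$. Write $\hat J_v$ and $\bar J_v$ for the terms of \eqref{eq:tele} built from $N_n$ and $M_n$. By the triangle inequality and Lemma~\ref{lem:lip},
\begin{align*}
(\sqrt\lambda-\sqrt\mu)^2|S|
&\le\sum_{v\text{ root}}\Bigl(\sqrt{\hat J_v}-\sqrt{\bar J_v}\Bigr)^2\\
&\le\Lambda_n\sum_{u\in U}\sum_{a\in A}\Bigl(\sqrt{N_n(u,a)}-\sqrt{M_n(u,a)}\Bigr)^2
\le\Lambda_nK_n(U).
\end{align*}
The last step uses $\sum_a(\sqrt{P(a)}-\sqrt{Q(a)})^2\le D(P;Q)$. Lemma~\ref{lem:count} gives the first inequality on $E_x$.

For $\mu>\lambda$, take $I=\bar I_n(\mu)$ and $I'=\hat I_n(\lambda)$. Now $\sum_S\bar\Delta_n\ge\mu|S|$ and $\sum_S\hat\Delta_n\le\lambda|S|$, and the same chain of inequalities applies. \qed

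\subsection{Proof of Theorem~\ref{th:oracle}}

\noindent\emph{Proof of (i).} Put $\mu_n^\pm=(1\pm\varepsilon_n/2)\lambda_n$. The square roots of the five numbers
\[
(1-\varepsilon_n)\lambda_n<\mu_n^-<\lambda_n<\mu_n^+<(1+\varepsilon_n)\lambda_n
\]
are separated by at least $c\,\varepsilon_n\sqrt{\lambda_n}\gg\sqrt{\log\log n}$. By Proposition~\ref{prop:gain} and Lemma~\ref{lem:exchange}(b), eventually almost surely,
\[
\bar I_n(\mu_n^-)\subset I^*((1-\varepsilon_n)t_n),\qquad I^*((1+\varepsilon_n)t_n)\subset\bar I_n(\mu_n^+).
\]
Take a finite $x$ for which $E_x$ occurs, and apply Theorem~\ref{th:two} with $\mu=\mu_n^\pm$. Since $\Lambda_n$ is bounded, $g\ge c\,\varepsilon_n^2f(n)$, and $G_n(g)-x\ge g/2$ for large $n$. Absorb $x$ as in the proof of Theorem~\ref{th:fdp}. With $q_n=C/(\varepsilon_n^2f(n))\to0$, we obtain
\[
|\hat I_n\setminus\bar I_n(\mu_n^-)|\le q_n|\hat I_n|,\qquad
|\bar I_n(\mu_n^+)\setminus\hat I_n|\le q_n|\bar I_n(\mu_n^+)|.
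\]
The second inequality forces $|\bar I_n(\mu_n^+)|\le2|\hat I_n|$ for large $n$. This proves (i).

\medskip\noindent\emph{Proof of (ii).} The function $F(s)=\log(1+|I^*(e^{-s})|)$ is nondecreasing, vanishes near $-\infty$, and is at most $s^++C$. Put $s_n=\log(1/t_n)$. For large $n$ and $m\ge n$, we have $s_n\le\log n$ and $s_m-s_n\ge\frac12\log(m/n)$.

Fix $\varepsilon>0$. The large integers $n$ with $|s_n-s|\le\varepsilon$ lie in an interval $[n',e^{4\varepsilon}n']$ with $n'\ge e^{s-\varepsilon}$. The sum of their reciprocals is at most $4\varepsilon+e^{\varepsilon-s}$. Integrating with respect to $dF(s)$ gives
\[
\sum_{n\le m}\frac{F(s_n+\varepsilon)-F(s_n-\varepsilon)}n\le4\varepsilon\log m+O(1).
\]
Choose $\varepsilon_n\to0$ satisfying the condition in (i). Since $\varepsilon$ was arbitrary, the nonnegative numbers $\omega_n=F(s_n+2\varepsilon_n)-F(s_n-2\varepsilon_n)$ have logarithmic average zero. They therefore tend to zero along a deterministic set of logarithmic density one.

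The oracle trees are nested, so (i) gives
\[
|\hat I_n\,\triangle\,I^*(t_n)|\le o(1)\,|\hat I_n|+(e^{\omega_n}-1)(1+|I^*(t_n)|).
\]
The conclusion follows from $|\hat I_n|\le|I^*(t_n)|+|\hat I_n\,\triangle\,I^*(t_n)|$. \qed

\subsection{Proof of Theorem~\ref{th:hmm}}

Constants in this proof depend on the source, and $\asymp$ denotes equality up to such constants. Positivity gives $\rho>0$. Positive matrices strictly contract Hilbert's projective metric \cite[Chapter 3]{seneta}, so $\beta_k$ decays exponentially and Assumption~\ref{ass} holds. By Theorem~\ref{th:oracle}(i) with $\varepsilon_n=1/2$, it suffices to prove
\begin{equation}\label{eq:exponent}
\frac{\log(1+|I^*(t)|)}{\log(1/t)}\longrightarrow\gamma\qquad(t\to0).
\end{equation}
Put $\phi(w)=\sigma_2(B_w)^2/\sigma_1(B_w)$. For a function $h$ on words, write $n_h(t)=\#\{w:h(w)\ge t\}$.

\medskip\noindent\emph{Step 1: from the oracle tree to the gains.} Since $\Delta^*(w)\le(1-\rho)^{|w|}\log|A|$, a word with $\Delta^*(w)\ge t$ has $|w|+1<\ell:=C\log(1/t)$ when $t$ is small. A word of $I^*(t)$ with no child in $I^*(t)$ has gain at least $t$. Together with Lemma~\ref{lem:exchange}(a), this gives
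\[
n_{\Delta^*}(\ell t)\le|I^*(t)|\le\ell\,n_{\Delta^*}(t).
\]

\noindent\emph{Step 2: from the gains to singular values.} Let $H_w$ be the table $(p(uwv))_{u,v\in A^r}$. By minimality, the vectors $\pi B_u$ with $|u|\le r$ span $\mathbb R^r$. Those with $|u|=r$ suffice, because $\pi\sum_aB_a=\pi$. The same holds for the vectors $B_v\1$. Hence $\sigma_i(H_w)\asymp\sigma_i(B_w)$ for $i=1,2$. Moreover $\sigma_1(B_w)\asymp p(w)$, and all entries of $H_w$ are of order $p(w)$.

Let $H_w^0$ be the table of rank one with the same margins. The entries of the two tables have bounded ratios, so
\[
J(H_w)\asymp\|H_w-H_w^0\|^2/p(w).
\]
The norm is at least $\sigma_2(H_w)$. Conversely, each entry of $p(w)(H_w-H_w^0)$ is a sum of boundedly many $2\times2$ minors of $H_w$, each at most $\sigma_1(H_w)\sigma_2(H_w)$ in absolute value. So $J(H_w)\asymp\phi(w)$. The chain rule for mutual information now gives
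\[
\sum_{|u|<r,\ |v|<r}\Delta^*(uwv)=J(H_w)\asymp\phi(w).
\]
It follows that $n_{\Delta^*}(t)\le n_\phi(ct)$ and $n_\phi(t)\le r^2n_{\Delta^*}(ct)$.

\medskip\noindent\emph{Step 3: existence of the exponent.} The entries of $\pi B_w$ are comparable with one another, so $p(ww')\asymp p(w)p(w')$. The product $\sigma_1\sigma_2$ is submultiplicative and $\phi=(\sigma_1\sigma_2)^2/\sigma_1^3$. Thus some constant multiple $\psi$ of $\phi$ satisfies $\psi(ww')\le\psi(w)\psi(w')$.

Suppose $\psi(w)\ge st$ and $\psi(w)<t$. Write $w=w'v$, where $v$ is the shortest suffix with $\psi(v)<t$. Then $\psi(w')\ge s$, and $v$ is either empty or a child of a word counted by $n_\psi(t)$. Hence
\[
n_\psi(st)\le n_\psi(t)+n_\psi(s)\bigl(1+|A|n_\psi(t)\bigr).
\]
So $t\mapsto1+|A|n_\psi(t)$ is submultiplicative. It is monotone, and it is finite because $\psi(w)\le Cp(w)$. By Fekete's lemma, $\log(1+n_\psi(t))/\log(1/t)$ converges. The limit is the exponent of convergence of the family $(\psi(w))_w$, which is $\gamma$. Steps 1 and 2 then give \eqref{eq:exponent}. \qed

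\section{Discussion}\label{sec:disc}

The inclusion proved in \cite{gl} allows the two estimators to be analysed together when the penalty is large. For smaller penalties they differ, and the proofs show why. A false node with gain $\lambda$ is found only among roughly $e^\lambda$ candidates, and locating it takes a path of about $\lambda/\log|A|$ nodes. PML must pay for every node of that path, which it can do only where there is a true signal. Algorithm Context obtains the path at no cost.

For under-estimation, \cite{gl} conjectured that exponential bounds of their kind need some non-nullness or mixing. Theorem~\ref{th:two} addresses a different question: relative to the noiseless tree, the missed proportion is small for every process once $f(n)\gg\log n\log\log n$. We use loss of memory only to identify that tree with a deterministic one.

Some limitations remain. The constant $C_0$ has not been optimized, so for BIC the inequality \eqref{eq:fdp} is informative only for very large samples. The lower bounds concern two letters, with a process that depends on $n$ and a particular depth bound. The oracle results are proved for complete trees only. We have not determined when the exceptional set of sample sizes in Theorem~\ref{th:oracle}(ii) can be removed.

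\appendix

\section{Deviation inequalities uniform over trees}

No assumption is made on the process in this appendix. For an integer $k\ge0$ and a real $M\ge0$, with $M>0$ if $k>0$, put
\[
\varphi_{k,M}(\theta)=k\theta-M(e^\theta-1),\qquad
h(k,M)=\sup_\theta\varphi_{k,M}(\theta)=k\log\frac kM-k+M.
\]

\begin{lemma}\label{lem:prior}
For each $\eta\in(0,1/2]$ there is a discrete measure $\pi_\eta$ on $\mathbb R$, of mass at most one, such that for all $n\ge3$, $k\le n$ and $M$,
\[
\log\int e^{\varphi_{k,M}(\theta)}\,\pi_\eta(d\theta)\ge(1-\eta)h(k,M)-C\log\frac{\log n}\eta,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Give mass $1/7$ to $0$. Give mass $\eta/\bigl(7(1+2|\log|\theta||)^2\bigr)$ to each point $\theta=\pm e^{j\eta/2}$, $j\in\Z$. The total is at most $(1+2(\eta+2))/7<1$. We bound the integral below by one atom, and call minus the logarithm of its mass its \emph{cost}. Write $h=h(k,M)$.

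If $k=0$, choose an atom in $[-2/\eta,-1/\eta]$. There $\varphi_{k,M}\ge(1-\eta)M=(1-\eta)h$, and the cost is at most $C\log(1/\eta)$.

If $k\ge1$, the maximizer is $\theta^*=\log(k/M)$, and $h=k(\theta^*-1+e^{-\theta^*})$. When $|\theta^*|\le n^{-1/2}$ we have $h\le1$, and the atom at $0$ suffices. Otherwise choose an atom between $e^{-\eta/2}\theta^*$ and $\theta^*$. By concavity, $\varphi_{k,M}\ge(1-\eta/2)h$ there. If $|\theta^*|\le2$, the cost is at most $C\log(\eta^{-1}\log n)$. If $|\theta^*|>2$, then $h\ge|\theta^*|/2$, and the cost is at most
\[
\log(7/\eta)+2\log(4h)\le\eta h/2+C\log(1/\eta).\qedhere
\]
\end{proof}

\begin{prop}\label{prop:mix}
Let $\mathcal U$ be a countable family of finite nonempty collections of disjoint measurable sets of pasts. For each $\eta\in\{1/2,1/4,\dots\}$, let $\kappa_\eta$ be positive weights on $\mathcal U$ of sum at most one. There are events $E_x$, increasing in $x$, with $\P(E_x)\ge1-e^{-x}$, on which
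\[
(1-\eta)K_n(U)\le\log\frac1{\kappa_\eta(U)}+C|U|\log\frac{\log n}\eta+x
\]
for all $n\ge3$, all such $\eta$ and all $U\in\mathcal U$. The constant $C$ depends only on $|A|$.
\end{prop}

\begin{proof}
Fix $U$ and real numbers $\theta_{ua}$, and consider
\[
\prod_{u\in U}\prod_{a\in A}\exp\bigl(\theta_{ua}N_n(u,a)-(e^{\theta_{ua}}-1)M_n(u,a)\bigr).
\]
This is a supermartingale starting at $1$. Indeed, $Y_t$ belongs to at most one $u\in U$, and
\[
\sum_ap_t(a)e^{\theta_{ua}}\le\exp\Bigl(\sum_ap_t(a)(e^{\theta_{ua}}-1)\Bigr).
\]
Integrate each $\theta_{ua}$ against $\pi_\eta$, and sum over $U$ and $\eta$ with weights $\eta\,\kappa_\eta(U)$. The result is a nonnegative supermartingale $W_n$ with $W_0\le1$.

Let $E_x=\{\sup_nW_n\le e^x\}$. Ville's maximal inequality gives $\P(E_x)\ge1-e^{-x}$. On $E_x$, keep the single term $(U,\eta)$ of $W_n$ and apply Lemma~\ref{lem:prior} to each of its $|A||U|$ factors. The claim follows because
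\[
\sum_{u\in U}\sum_{a\in A}h\bigl(N_n(u,a),M_n(u,a)\bigr)=K_n(U).\qedhere
\]
\end{proof}

The constant $\log|A|$ in Theorem~\ref{th:fdp} comes from a prior that favours long paths without branching.

\begin{theorem}\label{th:dev}
There are events $E_x$, increasing in $x$, with $\P(E_x)\ge1-e^{-x}$, on which
\[
(1-\eta)K_n(U)\le(\log|A|+2\eta)R(U)+C|U|\log\frac{\log n}\eta+x
\]
for all $n\ge3$, all $\eta\in\{1/2,1/4,\dots\}$ and all finite nonempty sets $U$ of disjoint words. The constant $C$ depends only on $|A|$.
\end{theorem}

\begin{proof}
Grow a random tree from the empty word. With probability $1-\eta$, a node receives one uniformly chosen child. With probability $\eta$, it receives a uniformly chosen subset of its children, possibly empty. Let $\kappa_\eta(U)$ be the probability that the tree is finite with set of leaves $U$.

That tree has $|U|$ leaves, fewer than $|U|$ branching nodes, and at most $R(U)$ nodes with one child. Hence
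\[
\kappa_\eta(U)\ge\Bigl(\frac{1-\eta}{|A|}\Bigr)^{R(U)}\bigl(\eta\,2^{-|A|}\bigr)^{2|U|}.
\]
Apply Proposition~\ref{prop:mix}, using $-\log(1-\eta)\le2\eta$.
\end{proof}

\section{Exponential inequalities for rare words}

Assumption~\ref{ass} holds throughout this appendix, and constants may depend on the kernel. Since $(\beta_k)$ is nonincreasing and summable, $(k+1)\beta_k\le C$.

\begin{lemma}\label{lem:bernstein}
Let $u$ be a word of length $k\ge1$ and let $a\in A$. Let $h$ be either of the functions $\1_u$ and $k\,\1_u\,(p(a|\cdot)-p(a|u))$ on $A^\infty$. Put $Z_m=\sum_{t=1}^m(h(Y_t)-\E h(Y_1))$. For all integers $n,z\ge1$,
\[
\P\Bigl(\max_{m\le n}|Z_m|>C\bigl(\sqrt{np(u)kz}+kz\bigr)\Bigr)\le4^{-z}.
\]
\end{lemma}

\begin{proof}
The pasts $Y_t$ form a Markov chain. Denote its transition operator by $Q$, and put $h_0=h-\E h(Y_1)$. Let $\var_jh$ be the supremum of $|h(y)-h(y')|$ over pasts with the same last $j$ symbols. We have $|h|\le C\1_u$, and $\var_jh\le k\beta_j$ for $j\ge k$. Thus $\sum_j\var_jh\le Ck$.

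We use the coupling of \cite{bfg}. Run two copies from arbitrary pasts, coupling each new pair of symbols maximally. The length of their common suffix dominates a chain that starts at $0$ and moves from $j$ to $j+1$ with probability $1-\beta_j$, and otherwise to $0$. The expected number of visits of that chain to any state is at most $\prod_j(1-\beta_j)^{-1}$. This is finite, since $\beta_0<1$ and $\sum_j\beta_j<\infty$. Consequently
\begin{equation}\label{eq:coupling}
\sum_{t\ge0}\|Q^th_0\|_\infty\le C\sum_j\var_jh\le Ck.
\end{equation}
Expand $Z_m^2$ and use \eqref{eq:coupling}, first for $h$ and then for $\1_u$. For any starting past $y$,
\[
\E_yZ_m^2\le Ck\sum_{t=1}^m\E_y|h_0(Y_t)|\le Ck\,(mp(u)+k).
\]

Let $\chi=\sum_{t\ge0}Q^th_0$ and $Z'_m=\sum_{t=1}^m(\chi(Y_{t+1})-Q\chi(Y_t))$. Then $Z'$ is a martingale with increments bounded by $Ck$, and $|Z_m-Z'_m|\le Ck$. Put
\[
\ell=\lceil n/z\rceil,\qquad \sigma=C\bigl(\sqrt{np(u)k/z}+k\bigr).
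\]
For $C$ large, the increments of $Z'$ are at most $\sigma$, and $\E_y(Z'_\ell)^2\le\sigma^2$ for every $y$.

We now iterate as in the John--Nirenberg inequality. By Kolmogorov's inequality, from any state, $Z'$ moves by $2\sigma$ or more within $\ell$ steps with probability at most $1/4$. The overshoot is at most $\sigma$. The strong Markov property then shows that $\xi=\max_{m\le\ell}|Z'_m|$ satisfies $\P_y(\xi\ge3\sigma j)\le4^{-j}$ for all integers $j\ge0$. Hence $\E_y2^{\xi/(3\sigma)}\le4$.

Applying this conditionally to $z$ successive blocks of length $\ell$ gives
\[
\P\Bigl(\max_{m\le n}|Z'_m|\ge12\sigma z\Bigr)\le4^z2^{-4z}=4^{-z}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:gain}
Eventually almost surely,
\[
\sup_{w\in A^*}\Bigl|\sqrt{\bar\Delta_n(w)}-\sqrt{n\Delta^*(w)}\Bigr|\le C\sqrt{\log\log n}.
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:bernstein} at the horizons $2^i$, with $z=\lceil k\log(2|A|)+2\log i\rceil$. The failure probabilities are summable over $i$, $u$ and $a$. Put $\zeta=k\sqrt{\log\log n}$, where $k=|u|$. By the Borel--Cantelli lemma, eventually almost surely, for all nonempty $u$ and all $a$,
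\[
|N_n(u)-np(u)|+k\,|M_n(u,a)-N_n(u)p(a|u)|\le C\bigl(\zeta\sqrt{np(u)}+\zeta^2\bigr).
\]
The bound on the first term implies
\begin{equation}\label{eq:counts}
\bigl|\sqrt{N_n(u)}-\sqrt{np(u)}\bigr|\le C\zeta.
\end{equation}
The second term is therefore at most $C(\zeta\sqrt{N_n(u)}+\zeta^2)$. It is also at most $k\beta_kN_n(u)\le CN_n(u)$. Use the first estimate when $N_n(u)\ge\zeta^2$ and the second otherwise. This gives
\begin{equation}\label{eq:comp}
|M_n(u,a)-N_n(u)p(a|u)|\le C\sqrt{N_n(u)\log\log n}.
\end{equation}

Fix $w$, let $k=|w|+1$, and put $\tilde J=J\bigl((N_n(bw)p(a|bw))_{b,a}\bigr)$. Since $p(a|bw)\ge\rho$, Lemma~\ref{lem:lip} and \eqref{eq:comp} give
\[
\Bigl|\sqrt{\bar\Delta_n(w)}-\sqrt{\tilde J}\Bigr|\le C\sqrt{\log\log n}.
\]

By \eqref{eq:J}, both $\sqrt{\tilde J}$ and $\sqrt{n\Delta^*(w)}$ have the form
\[
\min_q\Bigl(\sum_b\nu_b\,D(p(\cdot|bw);q)\Bigr)^{1/2},
\]
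with $\nu_b=N_n(bw)$ and $\nu_b=np(bw)$ respectively. The minimum may be restricted to the convex hull of the vectors $p(\cdot|bw)$. On this hull, $D(p(\cdot|bw);q)\le C\beta_{k-1}^2\le C/k^2$. Minkowski's inequality and \eqref{eq:counts} yield
\[
\Bigl|\sqrt{\tilde J}-\sqrt{n\Delta^*(w)}\Bigr|\le C\zeta/k=C\sqrt{\log\log n}.\qedhere
\]
\end{proof}

\end{document}
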